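# A Theoretical Study on Hiding Memorized Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Some learning problems force every near-optimal model to memorize whole training examples. Brown, Bun, Feldman, Smith and Talwar (STOC 2021) proved this in terms of mutual information, and left open whether an efficient attacker can recover the memorized data. This paper answers the question negatively and determines when training data can be hidden. It first decomposes prediction into *out-of-distribution* (OOD) detection and *within-task prediction*. It then proves that good OOD detection is *necessary* and *sufficient* for hiding: in every finite classification problem, the least leakage of an accurate model equals the least false-positive rate of an accurate detector, up to an accuracy slack and factors that depend only on that slack. For the next-symbol task of Brown et al., this leads to a polynomial-time, near-optimal learner whose model defeats reconstruction even by a computationally unbounded white-box attacker. For their cluster labeling task, it leads to the exact exponent of the number of guesses that reconstruction requires. No cryptographic assumption is used.

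## 1 Introduction

Trained models can reveal their training examples [3]. Brown et al. [1] showed that storing such examples can be unavoidable. In their setting, a distribution $P$ is drawn from a known prior. A learner receives a training set $X$ from $P$ and outputs a model $M$, which predicts the label $Y$ of a fresh input $Z$. Accuracy is averaged over all of this randomness. A learner is *$\epsilon$-suboptimal* if its accuracy is at least $\mathrm{OPT}-\epsilon$, where OPT is the best accuracy of any learner. They studied two tasks.

**Next-symbol prediction (NSP).** Each of $N$ subpopulations has an independent uniform reference string in $\{0,1\}^d$. To draw an example, choose a subpopulation $j$ by mixture weights that are independent of these strings, and choose a length $t$ uniformly from $[d]$. Take the first $t$ symbols of the $j$th string and flip each independently with probability $\nu<1/2$. The last symbol is the label. The input consists of $j$ and the other symbols. In the *singleton form*, each subpopulation has exactly one training example and the test subpopulation is uniform.

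**Hypercube cluster labeling (HC).** In the singleton form, $X=(x_1,\dots,x_k)$ consists of independent uniform points of $\{\pm1\}^d$. The label $Y$ is uniform in $[k]$. Given $X$ and $Y$, the input $Z\in\{\pm1\}^d$ has independent coordinates and mean $\rho x_Y$.

In both tasks, accurate models contain a constant fraction of the information in the training set. For NSP with a uniform mixture and $N$ training examples, Brown et al. proved more. Let $X_S$ be the examples that are alone in their subpopulation. Then $o(1)$-suboptimal learners satisfy

$$I(X_S;M\mid P)=(1-o(1))\,H(X_S\mid P).\tag{1}$$

They observed that such bounds do not tell us whether an efficient attacker with access to the classifier can recover training data, and they left "the full investigation of efficient recovery" to future research. Their bounds hold for every accurate learner. The question is thus whether recovery is also possible against every accurate learner.

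Our approach comes from continual learning. Kim et al. [2] split prediction without a task-id into within-task prediction and task-id prediction, and showed that the second part amounts to OOD detection for each task. We regard each *possible training set* as a task and its task-id as the secret. A model can hold the real training set among many fake ones. If each has a good OOD detector, a genuine test input selects the real one, while a reader of the model cannot.

This paper shows that the strategy is essentially optimal and can be made efficient. It proves three results.

1. For every problem, the least leakage and the least OOD false-positive rate bound each other (Corollary 1). Leakage is measured by squared maximal correlation.
2. For NSP with any noise $\nu<1/2$, a polynomial-time $o(1)$-suboptimal learner has leakage $2^{-d^{\Omega(1)}}$. Although Eq. 1 applies to it, no attacker can approximately reconstruct a long training example from its model, even with $2^{d^{\Omega(1)}}$ guesses (Theorem 3 and Corollary 2). We also find the optimal leakage exponent in the singleton form (Theorem 4).
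3. For HC with $\rho^2d\sim2\beta\ln k$ and $\beta>1$, reconstruction against all accurate learners takes exactly $k^{\beta-1+o(1)}$ guesses per example. The best correlation that can be guaranteed is $1/\beta$ (Theorem 5).

## 2 Related Work

Feldman [4] showed that long-tailed distributions can make label memorization necessary. Brown et al. [1] extended this to whole examples. Feldman, Kornowski and Lyu [5] obtained trade-offs between memorization and sample size by studying the problem of separating a cluster from a null distribution. The conjecture of [1] that whole examples must also be memorized in HC at the critical signal level $\beta=1$ was recently proved in [6]. The results in [1, 5, 6] bound mutual information. They do not decide whether the examples can be recovered.

Attacks on particular learners are demonstrated in [1, 3]. Levi and Dagan [7] convert membership tests that are accurate on a suitable hard distribution into reconstruction attacks. We fix the learning problem and ask what the best learner can conceal.

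Several of our tools come from information-theoretic cryptography. Hiding every fixed function of a high-entropy message is called *entropic security* [8, 9], and Li and El Gamal [10] related it to maximal correlation. The closest work is by Dodis and Smith [9]. They showed that error-correction data can carry much Shannon information about a string while hiding each fixed function of it, and applied this to proximity queries. Our NSP learner uses their randomly scaled codes and the code-offset construction of [11]. Their efficient binary construction tolerates a small constant error rate. To handle every random error rate below $1/2$, we use list recovery [14], in the spirit of soft decoding [15]. These works do not consider learning or characterize the problems that allow hiding.

Hiding a secret among decoys is familiar from honeywords [12]. Our analysis of decoys is Shannon's random coding argument, and thresholding a likelihood ratio is standard in channel coding [13]. The attack in Theorem 5 uses a change of measure similar to that in [16].

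## 3 Hiding by OOD Detection and Within-Task Prediction

We define the decomposition and the leakage measure, show that good OOD detection suffices for low leakage, and then prove the converse.

### 3.1 Problem Decomposition

The general results need only two assumptions, both of which hold in the tasks above.

**Assumption 1.** $X$, $Z$ and $Y$ take finitely many values, and the learner knows their joint distribution.

**Assumption 2.** The learner sees only $X$. That is, $M$ is independent of $(P,Z,Y)$ given $X$.

We write $M(z)$ for the label that the model returns on query $z$. A randomized model uses fresh coins for each query.

A *gated predictor* consists of an OOD detector $D(x,z)\in\{0,1\}$, a within-task predictor $h(x,z)$, and a default rule $h_0(z)$ that ignores the training set. It predicts

$$\hat y(x,z)=\begin{cases}h(x,z),&D(x,z)=1,\\ h_0(z),&D(x,z)=0.\end{cases}$$

Its accuracy is $\Pr[\hat y(X,Z)=Y]$. Let $Z'$ have the distribution of $Z$ and be independent of $X$. This is an OOD input, drawn from an unrelated instance of the problem. The *false-positive rate* is $\Pr[D(X,Z')=1]$.

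The *leakage* of a model is its squared maximal correlation with the training set,

$$\mathrm{Leak}(X;M)=\sup_{g:\ 0<\mathrm{Var}\,g(X)<\infty}\frac{\mathrm{Var}\big(\mathbb E[g(X)\mid M]\big)}{\mathrm{Var}\,g(X)}.$$

It is the largest fraction of the variance of any statistic of the data that the model explains. For $a\le\mathrm{OPT}$, define

- $\gamma^*(a)$, the infimum of the leakage over learners of accuracy at least $a$;
- $\phi^*(a)$, the infimum of the false-positive rate over gated predictors of accuracy at least $a$.

*Remark 1.* Conditional expectation does not increase variance. Hence a Markov chain $X\to W\to M$ satisfies $\mathrm{Leak}(X;M)\le\min\{\mathrm{Leak}(X;W),\mathrm{Leak}(W;M)\}$. In particular, a leakage bound also covers all functions of $(P,X)$.

Low leakage rules out approximate reconstruction. The *correlation* of two binary strings of equal length is the fraction of positions where they agree minus the fraction where they differ.

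**Proposition 1.** *Suppose $\mathrm{Leak}(X;M)\le\gamma$. Let $\xi$ be a binary string determined by $X$, with length $t\in[d]$, that is uniform given $t$. An attacker receives $M$, $t$ and any $s$-bit function of $(P,X)$, and outputs $T$ strings. For every integer $m\ge1$ and every $\theta>0$, the probability that $t\ge m$ and some output has correlation at least $\theta$ with $\xi$ is at most*

$$(2^sT+1)\,e^{-m\theta^2/8}+\sqrt{\gamma\,d\,2^{s+m}}.$$

Appendix A.1 contains the proof. The attacker's running time is unrestricted.

### 3.2 Leakage Falls as OOD Detection Improves

**Theorem 1.** *Suppose a gated predictor has accuracy $a$ and false-positive rate $\phi$. Then for every integer $L\ge1$, some learner has accuracy at least $a-(L-1)\phi$ and leakage at most $1/L$.*

Appendix A.2 contains the proof. The learner places the real training set at a random position among $L-1$ fake ones, and forgets the position. Prediction is then a problem with $L$ tasks and no task-id, which the detectors solve.

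### 3.3 Necessary Conditions for Hiding

A model need not contain any explicit detector. Low leakage nevertheless implies that a good one exists.

**Theorem 2.** *Suppose a learner has accuracy $a$, and $\mathrm{Leak}(X;M(z))\le\gamma$ for every fixed $z$. This holds in particular if $\mathrm{Leak}(X;M)\le\gamma$. Then for every $\phi>0$, some gated predictor has false-positive rate at most $\phi$ and accuracy at least $a-\sqrt{\gamma/\phi}$.*

Appendix A.3 contains the proof. Combining the two theorems gives the characterization, proved in Appendix A.4.

**Corollary 1.** *For every problem, every $\eta>0$ and every $a\le\mathrm{OPT}-\eta$,*

$$\eta^2\,\phi^*(a-\eta)\ \le\ \gamma^*(a)\ \le\ \eta^{-1}\,\phi^*(a+\eta).$$

The factors do not depend on the dimension, the sample size, the number of labels, or the amount of information that must be memorized.

*Remark 2.* Theorem 2 assumes only that the answer to one query leaks little, whereas Theorem 1 protects the entire model. For the best learner, hiding from a single label query is therefore about as hard as hiding from an attacker who reads all the parameters.

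## 4 New Learners and the Limits of Recovery

We now apply the theory to the two tasks. For NSP, let $p=2\nu(1-\nu)<1/2$ be the probability that two noisy copies of a symbol differ. Let $C=1-H_2(p)>0$, where $H_2$ is the binary entropy in bits.

### 4.1 An Efficient Learner for Next-Symbol Prediction

A short prefix of a training example already gives an OOD detector with a very small false-positive rate. Theorem 1 therefore allows superpolynomially many decoys, but an efficient learner cannot list them. We represent them as a coset of a random linear code, and detection becomes decoding.

**Theorem 3.** *Fix $\nu\in[0,1/2)$ and $c\in(0,C)$. For all sufficiently large $d$ and all $\epsilon\in[d^{-1/2},1]$, NSP has an $\epsilon$-suboptimal learner with*

$$\mathrm{Leak}(X;M)\le2^{-(\epsilon d)^c}.$$

*This holds for every sample size $n$, every $N$ and every prior on the mixture weights. Training and prediction take time polynomial in $n$, $N$ and $d$.*

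**Parameters.** Choose $\tau\in(p,1/2)$ with $1-H_2(\tau)>c$. Let $b$ be the largest integer with $b2^b\le\epsilon d/4$, and put

$$q=2^b,\qquad \ell=bq,\qquad \kappa=\lfloor q^{1-H_2(\tau)}/16\rfloor.$$

Identify $\mathbb F_q$ with $\mathbb F_2^b$ through a fixed basis. A *key* is a polynomial $f$ over $\mathbb F_q$ of degree less than $\kappa$, also viewed as a vector of $\kappa b$ bits. Draw independent uniform multipliers $\omega_u\in\mathbb F_q\setminus\{0\}$ for $u\in\mathbb F_q$, and a uniform binary $(d-\ell)\times\kappa b$ matrix $A$. Define the $\mathbb F_2$-linear map

$$\mathrm{Enc}(f)=\big((\omega_uf(u))_{u\in\mathbb F_q},\ Af\big)\in\mathbb F_2^d.$$

**Training.** For each $j\in[N]$ and $i\in[d]$, let $w_j(i)$ be the majority of the training symbols, labels included, at position $i$ of subpopulation $j$. Ties and empty votes are settled by independent fair coins. Draw independent uniform keys $f_j$. The model consists of $\omega$, $A$ and the strings $s_j=w_j+\mathrm{Enc}(f_j)$. The keys are discarded.

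**Prediction.** Let the input be $(j,z)$, where $z$ has length $i-1$. If $i\le2\ell$, output 0. Otherwise proceed as follows.

1. Split the first $\ell$ bits of $z+s_j$ into $q$ blocks of $b$ bits, indexed by $u\in\mathbb F_q$. Collect all pairs $(u,v)$ such that $\omega_uv$ is within Hamming distance $\tau b$ of block $u$.
2. Find all keys whose graphs contain at least $q/2$ of these pairs.
3. Accept such a key $f'$ if $s_j+\mathrm{Enc}(f')$ differs from $z$ in at most $\tau\ell$ of the positions $\ell+1,\dots,2\ell$.
4. Output bit $i$ of $s_j+\mathrm{Enc}(f')$ for the first accepted key, or 0 if there is none.

Steps 1–3 perform OOD detection, and step 4 performs within-task prediction. Appendix A.5 proves the theorem and the following answer to the question of Brown et al.

**Corollary 2.** *Fix $\nu<1/2$, $c\in(0,C)$ and $\theta>0$. NSP has a polynomial-time $d^{-1/2}$-suboptimal learner with the following property. Fix the index of a training example. Any attacker who receives the whole model, the example's length and any $d^{c/4}$-bit function of $(P,X)$, and who outputs at most $2^{d^{c/4}}$ strings, succeeds with probability at most $\exp(-\Omega(d^{c/2}))$. Here success means that the example has length at least $\sqrt d$ and some output has correlation at least $\theta$ with it.*

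This is consistent with Eq. 1. The model determines each $w_j$ up to a key of $o(d)$ bits, but that small uncertainty is spread over the whole string.

### 4.2 The Optimal Leakage for Next-Symbol Prediction

Corollary 1 reduces the optimal leakage to a hypothesis testing calculation. Let $\Delta(\lambda)=(\tfrac12-p)(\lambda-\lambda^2/2)$.

**Theorem 4.** *For singleton NSP with fixed $\nu<1/2$ and fixed $\lambda\in(0,1)$, as $d\to\infty$,*

$$\gamma^*\big(\mathrm{OPT}-\Delta(\lambda)\big)=2^{-(C\lambda+o(1))d}.$$

*When $\nu=0$, a polynomial-time learner attains this exponent.*

Appendix A.6 contains the proof. An optimal learner gives up predicting the first $\lambda d$ positions and uses them for detection.

### 4.3 The Cost of Recovery for Cluster Labeling

In HC the best false-positive rate is only polynomially small, so the learner has only polynomially many decoys available.

**Theorem 5.** *Consider singleton HC with $k\to\infty$, $\rho\to0$ and $\rho^2d=(2\beta+o(1))\ln k$. Fix $\beta>1$, $a\in(0,1)$ and $0<\theta<\min\{1,\beta-1\}$.*

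*i) $\gamma^*(a)=k^{1-\beta+o(1)}$.*

*ii) Some polynomial-time learner has accuracy $1-o(1)$ and the following property. For each $j$, any list of $k^{\beta-1-\theta}$ strings computed from its model contains a string of correlation at least $\theta$ with $x_j$ only with probability $o(1)$.*

*iii) One attack, using $\mathrm{poly}(k,d)$ time and non-adaptive label queries, works against every learner of accuracy at least $a$. It outputs at most $k^{\beta-1+\theta}$ strings for each label. For large $k$ and a uniform $j$, with probability at least $a-\theta$, the list for $j$ contains a string of correlation at least $1/\beta-\theta$ with $x_j$.*

*iv) Against some polynomial-time learner of accuracy $1-o(1)$, any list of $e^{o(d)}$ strings reaches correlation $1/\beta+\theta$ with $x_j$ only with probability $o(1)$.*

Appendix A.7 contains the proof. Parts ii and iv show that both the list exponent and the correlation in part iii are optimal. The proof of part iii does not need the strict inequality $\beta>1$.

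### 4.4 Implications, Limitations and Future Research

**Implication for memorization bounds.** A lower bound on mutual information, even one as strong as Eq. 1, does not imply that releasing an accurate model must expose an example. The two tasks of [1] both require extensive memorization, yet their optimal leakage is exponentially small in one case and polynomially small in the other. OOD detection accounts for the difference.

**Attackers who hold related data.** Our guarantees allow a bounded amount of side information. They do not cover an attacker who knows all of $P$ or holds a long example from the target subpopulation, and they do not give differential privacy. Some such restriction is unavoidable. In singleton NSP, contradicting the training symbol at the queried position costs $1-2p$ in conditional accuracy. So querying any $\epsilon$-suboptimal model on the prefixes of one fresh full-length example recovers all but $\epsilon d/(1-2p)$ symbols of the training example on average.

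**Limitations and future work.** As in [1], the learner knows the prior. For noisy NSP, our efficient learner has leakage $2^{-(\epsilon d)^c}$, while the singleton optimum for small constant $\epsilon$ is $2^{-\Theta(\epsilon d)}$. We do not know whether the optimum can be attained in polynomial time. The exact exponents in Theorems 4 and 5 are proved only for the singleton forms.

## 5 Conclusion

This paper asked whether data that a model must memorize can always be recovered from it. The answer is no, already for the next-symbol task in which whole-example memorization was first proved, and even against unbounded attackers. Treating possible training sets as tasks shows that the least leakage of any classification problem is governed by its OOD false-positive rate. This gave an efficient hiding learner for next-symbol prediction and exact exponents for both tasks of Brown et al.

## A Proofs of Theorems and Corollaries

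Let $\mu$ and $U$ be the distributions of $X$ and $Z$. On their supports, define

$$r_y(x,z)=\frac{\Pr[X=x,Z=z,Y=y]}{\mu(x)U(z)},\qquad r(x,z)=\sum_yr_y(x,z).$$

Then $\mathbb E\,r(X,z)=1$ for every $z$. For any detector with false-positive rate $\phi$ and any $\Lambda>0$, splitting on the event $r\le\Lambda$ gives

$$\Pr[D(X,Z)=1,\ r(X,Z)\le\Lambda]\le\Lambda\phi.\tag{2}$$

### A.1 Proof of Proposition 1

Let $G$ be a function of $(P,X)$ with at most $R$ values, and let $M'$ be an independent copy of $M$. By Remark 1 and Cauchy–Schwarz, the total variation distance between $(G,M)$ and $(G,M')$ is

$$\frac12\sum_g\mathbb E\big|\Pr[G=g\mid M]-\Pr[G=g]\big|\le\frac12\sum_g\sqrt{\gamma\Pr[G=g]}\le\frac12\sqrt{\gamma R}.\tag{3}$$

Fix the attacker's coins. For every length $t\ge m$, independently choose a uniform $m$-subset $I_t\subseteq[t]$. Let $E$ be the event that $t\ge m$ and some output has correlation at least $\theta/2$ with $\xi$ on $I_t$. Hoeffding's inequality for sampling without replacement shows that the success probability is at most $\Pr[E]+e^{-m\theta^2/8}$.

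Now fix the sets $I_t$. Let $G$ consist of $t$, the side information and, when $t\ge m$, the restriction of $\xi$ to $I_t$. It has at most $d2^{s+m}$ values, and $E$ is determined by $(G,M)$.

Replace $M$ by $M'$. Given $M'$ and $t$, the attacker has at most $2^sT$ possible outputs over all values of the side information, and $\xi$ is uniform. Hence $E$ now has probability at most $2^sTe^{-m\theta^2/8}$. Eq. 3 bounds the effect of the replacement. ∎

### A.2 Proof of Theorem 1

Choose $J$ uniformly from $[L]$. Set $X_J=X$, draw the other $X_j$ independently from $\mu$, and output $M=(X_1,\dots,X_L)$. On input $z$, predict $h(X_j,z)$ for the first $j$ with $D(X_j,z)=1$. If there is no such $j$, predict $h_0(z)$.

Each fake training set is independent of $Z$, so its detector accepts with probability $\phi$. If none of them accepts, the prediction is $\hat y(X,Z)$. This gives the accuracy bound.

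For each value of $J$, the model has distribution $\mu^{\otimes L}$. Thus $J$ is uniform given $M$, and

$$\mathbb E[g(X)\mid M]=\frac1L\sum_jg(X_j).$$

The variance of this average is $\mathrm{Var}\,g(X)/L$. ∎

### A.3 Proof of Theorem 2

Let $D(x,z)=\mathbf 1[r(x,z)>1/\phi]$. By Markov's inequality its false-positive rate is at most $\phi$. Put $\tilde r_y=(1-D)r_y$, and choose

$$h(x,z)\in\arg\max_yr_y(x,z),\qquad h_0(z)\in\arg\max_y\mathbb E\,\tilde r_y(X,z).$$

The rule $h$ is the Bayes predictor given $(X,Z)$. By Assumption 2,

$$\Pr[M(Z)=Y,\ D=1]\le\Pr[h(X,Z)=Y,\ D=1].\tag{4}$$

Write $m_y(z)=\mathbf 1[M(z)=y]$. Assumption 2 also gives

$$\Pr[M(Z)=Y,\ D=0]=\sum_zU(z)\sum_y\mathbb E[\tilde r_y(X,z)\,m_y(z)].$$

Fix $z$. Conditioning on $M(z)$ and using the leakage bound,

$$\mathrm{Cov}(\tilde r_y,m_y)=\mathrm{Cov}\big(\mathbb E[\tilde r_y\mid M(z)],m_y\big)\le\sqrt{\gamma\,\mathbb E\tilde r_y^2\;\mathbb Em_y^2}.$$

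We have $\sum_ym_y^2=1$ and $\sum_y\tilde r_y^2\le(1-D)r^2\le r/\phi$. Since $\mathbb E\,r(X,z)=1$, Cauchy–Schwarz bounds the sum of the covariances by $\sqrt{\gamma/\phi}$. Also $\sum_y\mathbb E\tilde r_y\,\mathbb Em_y\le\max_y\mathbb E\tilde r_y$. Averaging over $z$,

$$\Pr[M(Z)=Y,\ D=0]\le\Pr[h_0(Z)=Y,\ D=0]+\sqrt{\gamma/\phi}.$$

Adding Eq. 4 completes the proof. ∎

### A.4 Proof of Corollary 1

For any $\gamma>\gamma^*(a)$, Theorem 2 with $\phi=\gamma/\eta^2$ gives $\phi^*(a-\eta)\le\gamma/\eta^2$. For any $\phi>\phi^*(a+\eta)$, Theorem 1 with $L=\lfloor\eta/\phi\rfloor+1$ gives $\gamma^*(a)\le\phi/\eta$. Take infima. ∎

### A.5 Proof of Theorem 3 and Corollary 2

The choice of $b$ gives $q=(\epsilon d)^{1-o(1)}$. For large $d$ it follows that $\kappa\ge(\epsilon d)^c$. Also $\kappa b=o(\ell)$, because $H_2(\tau)>0$.

**Leakage.** Given the subpopulations and lengths of the training examples, the bits $w_j(i)$ are independent, and by symmetry they are uniform. So $W=(w_1,\dots,w_N)$ is uniform. By Remark 1 it suffices to bound $\mathrm{Leak}(W;M)$.

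Let $\mathcal C$ be the image of Enc, and let $S=(s_1,\dots,s_N)$. Then $S$ is uniform and independent of $(\omega,A)$. Given $M$, the vector $W$ is uniform on $S+\mathcal C^N$. Expand a mean-zero function in characters as $g(w)=\sum_{\alpha\ne0}\hat g(\alpha)(-1)^{\langle\alpha,w\rangle}$. Then

$$\mathbb E[g(W)\mid M]=\sum_{\alpha\ne0}\hat g(\alpha)(-1)^{\langle\alpha,S\rangle}\,\mathbf 1[\alpha\perp\mathcal C^N].$$

By Parseval's identity its second moment is $\sum_{\alpha\ne0}\hat g(\alpha)^2\Pr[\alpha\perp\mathcal C^N]$. Each nonzero $\alpha$ has a nonzero component in $\mathbb F_2^d$, so

$$\mathrm{Leak}(W;M)\le\max_{\alpha\in\mathbb F_2^d\setminus\{0\}}\Pr[\alpha\perp\mathcal C].\tag{5}$$

Suppose first that $\alpha$ is nonzero on the last $d-\ell$ positions. The randomness of $A$ makes $f\mapsto\langle\alpha,\mathrm{Enc}(f)\rangle$ a uniform linear functional. It vanishes with probability $q^{-\kappa}$.

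Otherwise this functional equals $\mathrm{Tr}\big(\sum_u\alpha_u\omega_uf(u)\big)$ for fixed $\alpha_u\in\mathbb F_q$, not all zero, where Tr is the field trace. Keys are closed under multiplication by $\mathbb F_q$. Hence the functional vanishes only if

$$\sum_u\alpha_u\omega_uf(u)=0\quad\text{for every key }f.\tag{6}$$

If at most $\kappa$ of the $\alpha_u$ are nonzero, interpolation shows that Eq. 6 is impossible. If more are nonzero, select $\kappa$ of them and condition on all other multipliers. Eq. 6 is then an invertible Vandermonde system in the selected products $\alpha_u\omega_u$. It holds with probability at most $(q-1)^{-\kappa}$.

The leakage is therefore at most $(q-1)^{-\kappa}\le2^{-(\epsilon d)^c}$.

**Running time.** We use the following result of Guruswami and Sudan [14]. Given $R$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, one can find in time $\mathrm{poly}(R,q)$ all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa R}$ of the points.

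A Hamming ball of radius $\tau b$ has at most $q^{H_2(\tau)}$ elements. Step 1 thus collects $R\le q^{1+H_2(\tau)}$ points, and $\sqrt{\kappa R}\le q/4$. So step 2 takes polynomial time, and so do the other steps.

**Accuracy.** Condition on the subpopulations and lengths of all training examples and of the test example. Let the test example have subpopulation $j$ and length $i$. Different positions are independent, so the majority bit $w_j(i)$ is a Bayes-optimal prediction.

The case $i\le2\ell$ has probability at most $\epsilon/2$. If no training example of subpopulation $j$ reaches position $i$, the label is an independent fair coin and every prediction is optimal.

In the remaining case, each of the first $2\ell$ positions has at least one vote. The majority errs with probability at most $\nu$, because it is at least as good as a single vote. So the first $2\ell$ bits of $z+w_j$ are independent, and each is 1 with probability at most $p$. On these positions,

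$$z+s_j=\mathrm{Enc}(f_j)+(z+w_j).$$

We apply Hoeffding's inequality to three events.

- For large $b$, a block of $z+w_j$ has weight above $\tau b$ with probability at most $1/4$. So step 2 finds $f_j$ except with probability $e^{-q/8}$.
- The key $f_j$ fails the test in step 3 with probability at most $e^{-2(\tau-p)^2\ell}$.
- For each nonzero difference $f'-f_j$, the vector $A(f'-f_j)$ is uniform and independent of $(z,w_j)$. So some wrong key passes the test with probability at most $2^{\kappa b}e^{-2(1/2-\tau)^2\ell}$.

Outside these events the model outputs $w_j(i)$. Their total probability is $e^{-\Omega(q)}$, which is at most $\epsilon/2$ for large $d$. This proves Theorem 3.

For Corollary 2, take $\epsilon=d^{-1/2}$, so that the leakage is at most $2^{-d^{c/2}}$. A training string is uniform given its length. Apply Proposition 1 with $m=\lfloor d^{c/2}/4\rfloor\le\sqrt d$. Both terms are $\exp(-\Omega(d^{c/2}))$. ∎

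### A.6 Proof of Theorem 4

The function $\Delta$ is continuous and strictly increasing on $[0,1]$. By Corollary 1 with arbitrarily small fixed $\eta$, it suffices to prove the formula for $\phi^*$ at every $\lambda\in(0,1)$.

Let $i$ be the length of the test example and $t$ the length of the training example from its subpopulation. The Bayes accuracy is $1-p$ when $i\le t$ and $1/2$ otherwise. Any default rule has accuracy $1/2$ given $Z$. Using a default rule whenever $i\le\lambda'd$ therefore loses

$$(\tfrac12-p)\Pr[i\le\min\{\lambda'd,t\}]=\Delta(\lambda')+o(1).\tag{7}$$

**Upper bound.** Fix $0<\lambda'<\lambda$ and $0<\theta<1/2-p$, and let $\ell=\lfloor\lambda'd\rfloor$. Let the detector accept if $\ell<i\le t$ and the two examples differ in at most $(p+\theta)\ell$ of the first $\ell$ positions. Predict the $i$th training symbol on acceptance, and 0 by default.

The false-positive rate is at most $2^{-(1-H_2(p+\theta))\ell}$. A genuine input with $\ell<i\le t$ is accepted with probability $1-o(1)$. By Eq. 7 the loss is below $\Delta(\lambda)$ for large $d$. Let $\lambda'\uparrow\lambda$ and $\theta\downarrow0$.

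**Lower bound.** Fix $\lambda<\lambda'<1$ and $\theta>0$. Given $i$ and $t$, the variable $\log_2r(X,Z)$ is a sum of $\min\{t,i-1\}$ independent terms. Each is $\log_2(2-2p)$ with probability $1-p$ and $\log_2(2p)$ with probability $p$, so it has mean $C$ and bounded variance. By Chebyshev's inequality,

$$\Pr\big[i\le\lambda'd,\ r(X,Z)>2^{(C\lambda'+\theta)d}\big]=o(1).$$

Suppose the false-positive rate is at most $2^{-(C\lambda'+2\theta)d}$. Then Eq. 2 gives $\Pr[i\le\lambda'd,\ D=1]=o(1)$. By Eq. 7 the loss is at least $\Delta(\lambda')-o(1)$, which exceeds $\Delta(\lambda)$ for large $d$. Let $\lambda'\downarrow\lambda$ and $\theta\downarrow0$.

**The noiseless case.** Use the training procedure of Section 4.1 with keys $f\in\mathbb F_2^\ell$ and $\mathrm{Enc}(f)=(f,Af)$. Eq. 5 bounds the leakage by $2^{-\ell}$. When $\ell<i\le t$, the key is exactly the first $\ell$ bits of $z+s_j$, so the model can output $w_j(i)$. By Eq. 7 we may take $\ell=(\lambda-o(1))d$. Here $C=1$. ∎

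### A.7 Proof of Theorem 5

Here $U$ is uniform on $\{\pm1\}^d$, and the assumptions imply $\ln k=o(d)$. Let $P_x$ be the product distribution with mean $\rho x$, and put

$$\iota(x,z)=\ln\frac{P_x(z)}{U(z)}=\sum_i\ln\big(1+\rho\,x(i)z(i)\big).$$

Under $P_x$, this has mean $d(\rho^2/2+O(\rho^4))$ and variance $O(\rho^2d)$, and its distribution does not depend on $x$. Hence

$$\iota(x,Z)/\ln k\to\beta\quad\text{in probability under }P_x.\tag{8}$$

**i)** Fix $0<\zeta<\beta-1$. Let the detector accept if some $j$ has $\iota(x_j,z)>(\beta-\zeta)\ln k$, and predict such a $j$. When $z$ is independent of $x_j$, Markov's inequality bounds the probability that $j$ qualifies by $k^{\zeta-\beta}$. So the false-positive rate is at most $k^{1-\beta+\zeta}$, and by Eq. 8 the accuracy is $1-o(1)$.

Conversely, $r(X,Z)=\frac1k\sum_je^{\iota(x_j,Z)}$. The terms with $j\ne Y$ have total mean less than 1. With Eq. 8, this gives $r(X,Z)\le2k^{\beta-1+\zeta}$ with probability $1-o(1)$. Any default rule is correct with probability $1/k$. By Eq. 2, a gated predictor with false-positive rate $\phi$ has accuracy at most $2k^{\beta-1+\zeta}\phi+o(1)$.

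Thus $\phi^*(a')=k^{1-\beta+o(1)}$ for every fixed $a'\in(0,1)$. Corollary 1 gives the claim.

**ii)** Use the learner of Theorem 1 with the detector above, $\zeta=\theta/4$ and $L=\lceil k^{\beta-1-\theta/2}\rceil$. It runs in polynomial time and has accuracy $1-o(1)$.

For label $j$, the model holds $L$ independent uniform strings. Given the model, the real one is uniform among them. Their pairwise correlations are at most $\theta^2/2$, except with probability $L^2e^{-d\theta^4/8}=o(1)$.

Assume this bound holds, and suppose a string has correlation at least $\theta$ with $m$ of them. Applying Cauchy–Schwarz to their sum gives $m^2\theta^2\le m+m^2\theta^2/2$, so $m\le2/\theta^2$. A list of $T=k^{\beta-1-\theta}$ strings thus succeeds with probability at most $2T/(\theta^2L)+o(1)=o(1)$.

**iii)** Choose a constant $\zeta\le\theta/6$ such that $1/\zeta$ is a positive integer. Put $\Lambda=k^{\beta+\zeta}$, $\sigma=\zeta/\Lambda$ and $B=\lceil2d/\sigma\rceil$. The attack runs $\lceil k^{\beta+2\zeta}\rceil$ independent rounds of the following procedure.

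1. Query a uniform point $z$, and let $j$ be the answer.
2. For each $i\in[d]$, query $B$ uniform completions of the prefix $z_{<i}$. Let $\hat v(i)$ be the average $i$th coordinate of the completions labeled $j$, or 0 if there are none.
3. File $\hat v$ under label $j$.

It keeps at most the first $k^{\beta-1+4\zeta}$ vectors for each label. The queries do not depend on the answers.

*The implicit detectors.* Fix $X$ and $M$. Let $f_j(z)$ be the probability that the model answers $j$ on $z$. Call $j$ *good* if $\mathbb E_Uf_j\le k^{\zeta-1}$ and $\mathbb E_{P_{x_j}}f_j\ge3\zeta$. Since $\sum_j\mathbb E_Uf_j\le1$, the expected fraction of good labels is at least $a-3\zeta-k^{-\zeta}$. It remains to show that the attack succeeds on each good label with probability $1-o(1)$.

Fix a good $j$, and write $f=f_j$ and $x=x_j$. Let $F$ be the distribution proportional to $U(z)f(z)$. Let $v_z(i)$ be the mean of coordinate $i$ under $F$ given the prefix $z_{<i}$, and let $\pi_i(z)=\mathbb E_U[f\mid z_{<i}]$.

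*A change of measure.* Define

$$G=\{z:\ e^{\iota(x,z)}\le\Lambda\ \text{ and }\ \pi_i(z)\ge\sigma\text{ for all }i\}.$$

Partitioning by the first $i$ with $\pi_i<\sigma$ shows that $\mathbb E_U[f\,\mathbf 1(\min_i\pi_i<\sigma)]\le\sigma$. With Eq. 8, this gives

$$\mathbb E_{P_x}[f\,\mathbf 1_G]\ge3\zeta-o(1)-\Lambda\sigma\ge\zeta.$$

Let $Q$ be the distribution proportional to $P_xf\,\mathbf 1_G$. Pointwise,

$$Q\le\frac{P_x}{\zeta},\qquad Q\le\frac\Lambda\zeta\,Uf\le\frac{k^{\beta-1+2\zeta}}\zeta\,F.\tag{9}$$

Let $u_z(i)$ be the mean of coordinate $i$ under $Q$ given $z_{<i}$. By Pinsker's inequality, distributions on $\{\pm1\}$ with means $u$ and $v$ have KL divergence at least $(u-v)^2/2$. The chain rule and Eq. 9 now give

$$\mathbb E_Q\|u_z-\rho x\|^2\le2\ln\frac1\zeta,\qquad \mathbb E_Q\|u_z-v_z\|^2\le2(\beta-1+2\zeta)\ln k+2\ln\frac1\zeta.$$

*Estimation.* For $z\in G$, the number $K$ of completions of $z_{<i}$ labeled $j$ is binomial with $B$ trials and success probability at least $\sigma$. Hence

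$$\mathbb E(\hat v(i)-v_z(i))^2\le\mathbb E\frac2{K+1}\le\frac2{B\sigma}\le\frac1d.$$

Combine the three bounds by the triangle inequality in $L^2$, and use $\rho^2d=(2\beta+o(1))\ln k$. For $z\sim Q$ and large $k$, we get $\mathbb E\|\hat v/\rho-x\|^2\le d(1-1/\beta+3\zeta)$. By Markov's inequality, with probability at least $\zeta/2$,

$$\|\hat v/\rho-x\|^2\le d(1-1/\beta+4\zeta).\tag{10}$$

A real round draws $z$ and receives label $j$ with probability $U(z)f(z)\ge(\zeta/\Lambda)Q(z)$. So it files under $j$ a vector satisfying Eq. 10 with probability at least $\zeta^2/(2\Lambda)$. Some round does so with probability $1-o(1)$. The expected number of vectors filed under $j$ is $O(k^{\beta-1+3\zeta})$, so with probability $1-o(1)$ none is discarded.

*Rounding.* For each kept vector, clip the coordinates of $\hat v/\rho$ to $[-1,1]$ and round them to the nearest multiple of $\zeta$. Call the result $w$. For each threshold $t\in\{0,\zeta,\dots,1-\zeta\}$, output two strings. Both equal $\mathrm{sign}\,w(i)$ where $|w(i)|>t$. On the other positions, one is all $+1$ and the other is all $-1$. The list has at most $(2/\zeta)k^{\beta-1+4\zeta}\le k^{\beta-1+\theta}$ strings for large $k$.

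Suppose Eq. 10 holds. Clipping does not increase the squared error, and rounding adds at most $2\zeta d$. Let $n_t$ count the positions with $|w(i)|>t$. Let $c_t\le n_t$ be the sum of $x(i)\,\mathrm{sign}\,w(i)$ over these positions. Then

$$d\Big(\frac1\beta-6\zeta\Big)\le\sum_i\big(2x(i)w(i)-w(i)^2\big)=\int_0^12(c_t-tn_t)\,dt\le\int_0^12(1-t)\,c_t\,dt.$$

The last integral is a weighted average of $c_t$, which is constant between grid points. So some grid threshold has $c_t\ge d(1/\beta-\theta)$. One of its two strings contributes a nonnegative amount on the remaining positions. That string has the required correlation.

**iv)** We may assume $1/\beta+\theta\le1$. Let the learner keep only the first $d'=\lfloor(1/\beta+\theta/2)d\rfloor$ coordinates of each example. The truncated problem has signal parameter $1+\beta\theta/2>1$, so the predictor in part i has accuracy $1-o(1)$.

The discarded coordinates are uniform and independent of the model. To reach correlation $1/\beta+\theta$, a guess needs inner product at least $\theta d/2$ with them. By Hoeffding's inequality this has probability at most $e^{-\theta^2d/8}$. A union bound over the list completes the proof. ∎
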